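# A short primal proof of the optimal value bounds in interval convex quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Li, Xia and Li showed that the largest optimal value of an interval convex quadratic program with nonnegative variables and $k$ equations is attained at one of $2^k$ explicit scenarios. We give a short, self-contained proof of their theorem, including its formula for the smallest optimal value. The proof relaxes the equations to inequalities one at a time. It uses no duality, no theorem of the alternative and no existence of optimal solutions, and it treats finite and infinite optimal values together. We compare it with earlier arguments and illustrate it by examples.

**Keywords:** Convex quadratic programming; Interval data; Optimal value range; Elementary proof

**Mathematics Subject Classification (2020)** 90C20; 65G40; 15A06

## 1 Introduction

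When the coefficients of an optimization problem are known only to lie in intervals, one wants to know how small and how large its optimal value can be. For linear programs with equations and nonnegative variables, Rohn reduced both feasibility for all data and the largest optimal value to finitely many scenarios indexed by sign vectors; see [1] and [2, Chapters 2 and 3]. For convex quadratic programs with nonnegative variables, Hladík [3] expressed the lower bound as one quadratic program. He obtained the upper bound from the dual problem, assuming a zero duality gap. Li, Xia and Li [4, Theorem 3.1] then proved a formula of Rohn's type without that assumption. Later work treats more general forms of the problem [5], and interval systems restricted to a given set, with applications to quadratic constraints [6].

The formula in [4] involves only primal programs, but its proof relies on Dorn's duality theorem [7] and on a characterization of strong solvability of interval systems [8]. Our aim is to prove the whole theorem without either result. In their place we use the fact that an affine function which changes sign on a segment vanishes on it.

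The closest earlier idea is Rohn's existence theorem for linear equations [9], in which each equation is traded for one of its two inequalities. We apply this idea to a single unsolvable system, the one which asks for a point better than the optimal value. The upper bound then follows in a few lines.

## 2 Preliminaries

We use the notation of [2, 4]. Inequalities between matrices are entrywise, and $B_i$ is the $i$th row of $B$. An interval matrix is a set $\mathbf A=\{A:\underline A\le A\le\overline A\}$ with $\underline A\le\overline A$. The $m\times n$ interval matrices form the set $\mathbb{IR}^{m\times n}$, and $\mathbb{IR}^m=\mathbb{IR}^{m\times1}$.

Fix $\mathbf A\in\mathbb{IR}^{m\times n}$, $\mathbf B\in\mathbb{IR}^{k\times n}$, $\mathbf b\in\mathbb{IR}^m$, $\mathbf c\in\mathbb{IR}^n$, $\mathbf d\in\mathbb{IR}^k$ and $\mathbf Q\in\mathbb{IR}^{n\times n}$. A *scenario* $(A,B,b,c,d,Q)$ is a choice of one element from each of these sets. Its objective is $q(x)=\frac12x^TQx+c^Tx$, and its optimal value is

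$$f(A,B,b,c,d,Q)=\inf\{q(x)\mid Ax\le b,\ Bx=d,\ x\ge0\}\in[-\infty,\infty],$$

where $\inf\emptyset=\infty$. Let $\underline f$ and $\overline f$ be the infimum and the supremum of these values over all scenarios. Put

$$\underline q(x)=\tfrac12x^T\underline Qx+\underline c^Tx,\qquad \overline q(x)=\tfrac12x^T\overline Qx+\overline c^Tx.$$

For every scenario and every $x\ge0$, termwise comparison gives

$$\underline q(x)\le q(x)\le\overline q(x),\qquad \underline Ax-\overline b\le Ax-b\le\overline Ax-\underline b, \tag{1}$$

$$\underline Bx-\overline d\le Bx-d\le\overline Bx-\underline d. \tag{2}$$

For $y\in\{\pm1\}^k$, let $B_{ye}x=d_y$ denote the system whose $i$th equation is

$$\underline B_ix=\overline d_i\quad\text{if }y_i=1,\qquad\qquad \overline B_ix=\underline d_i\quad\text{if }y_i=-1.$$

Then $(\overline A,B_{ye},\underline b,\overline c,d_y,\overline Q)$ is a scenario, with optimal value

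$$f_y=\inf\{\overline q(x)\mid \overline Ax\le\underline b,\ B_{ye}x=d_y,\ x\ge0\}. \tag{3}$$

We need one elementary fact.

**Lemma 2.1.** *Let $C\subseteq\mathbb R^n$ be convex, possibly empty, and let $h$ be an affine function. If $h(x)=0$ has no solution in $C$, then for some $s\in\{\pm1\}$ the inequality $s\,h(x)\ge0$ has no solution in $C$.*

**Proof:** Otherwise there are $u,v\in C$ with $h(u)\ge0\ge h(v)$. Then $h$ vanishes somewhere on the segment $[u,v]\subseteq C$. $\square$

## 3 Proving the bounds

The following is Theorem 3.1 of [4]. It is stated there under the assumption that every $Q\in\mathbf Q$ is positive semidefinite. This is needed only for $\overline Q$.

**Theorem 3.1.** *Let $\overline Q$ be positive semidefinite. Then, in $[-\infty,\infty]$,*

$$\underline f=\inf\{\underline q(x)\mid \underline Ax\le\overline b,\ \underline Bx\le\overline d,\ \overline Bx\ge\underline d,\ x\ge0\}, \tag{4}$$

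$$\overline f=\max_{y\in\{\pm1\}^k}f_y. \tag{5}$$

**Proof:** (i) *The upper bound.* Each $f_y$ is the optimal value of a scenario, so $\max_yf_y\le\overline f$. Conversely, take any scenario and let $\alpha\in[-\infty,\infty]$ be its optimal value. We must find $y$ with $f_y\ge\alpha$. The system

$$\overline q(x)<\alpha,\quad \overline Ax\le\underline b,\quad x\ge0,\quad B_ix-d_i=0\quad(i=1,\dots,k) \tag{6}$$

has no solution, since by (1) a solution would be feasible for the scenario and satisfy $q(x)<\alpha$.

For $i=1,\dots,k$ in turn, apply Lemma 2.1 to $h(x)=B_ix-d_i$ and the set $C$ defined by all the other conditions of the current system. This set is convex because $\overline q$ is convex. Hence the $i$th equation can be replaced by an inequality $y_i(B_ix-d_i)\ge0$, with $y_i\in\{\pm1\}$, so that the system remains unsolvable. After $k$ steps we reach an unsolvable system

$$\overline q(x)<\alpha,\quad \overline Ax\le\underline b,\quad x\ge0,\quad y_i(B_ix-d_i)\ge0\quad(i=1,\dots,k). \tag{7}$$

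Let $x$ be feasible in (3) for this $y$. By (2), $B_ix-d_i\ge0$ when $y_i=1$, and $B_ix-d_i\le0$ when $y_i=-1$. So $x$ satisfies every condition of (7) after the first, and therefore $\overline q(x)\ge\alpha$. Thus $f_y\ge\alpha$, which proves (5).

(ii) *The lower bound.* Let $M$ be the feasible set in (4). By (1) and (2), a feasible point $x$ of any scenario lies in $M$ and has $q(x)\ge\underline q(x)$. Hence $\underline f\ge\inf_M\underline q$.

Conversely, let $x\in M$. For each $i$ we have $\underline B_ix-\overline d_i\le0\le\overline B_ix-\underline d_i$, so some convex combination $(B_i,d_i)$ of $(\underline B_i,\overline d_i)$ and $(\overline B_i,\underline d_i)$ satisfies $B_ix=d_i$. With these rows, $x$ is feasible for the scenario $(\underline A,B,\overline b,\underline c,d,\underline Q)$. Hence $\underline f\le\underline q(x)$, which proves (4). $\square$

Formula (4) is due to Hladík [3], and part (ii) is the standard argument for the Oettli–Prager theorem [10] in the nonnegative orthant. It is included for completeness. The simplification lies in part (i).

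## 4 Relations between the proofs of the upper bound

**The proof by duality.** The proof in [4] distinguishes the cases $\alpha=-\infty$, $\alpha=\infty$ and $\alpha$ finite. For $\alpha=\infty$ it takes $y$ from the strong solvability theorem of [8]. For finite $\alpha$ it reads $y$ from the signs of an optimal dual solution. This requires Dorn's theorem [7], together with the fact that a finite infimum of a quadratic program is attained [11]. It then checks dual feasibility for the scenario indexed by $y$, distinguishes whether that scenario is feasible, and applies duality again.

In Section 3 all of these results are replaced by Lemma 2.1. No cases arise, because $\{x\mid\overline q(x)<\alpha\}$ is convex for infinite $\alpha$ as well.

**A proof by convex hulls.** Rohn's existence theorem ([9]; see also [2, Chapter 2] and [12]) says the following. If for every $y\in\{\pm1\}^k$ a point $x_y$ satisfies $y_i(B_ix_y-d_i)\ge0$ for all $i$, then $Bx=d$ has a solution in the convex hull of these points.

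This also gives a primal proof of (5). One sets aside the case $\max_yf_y=\infty$, takes a real $\beta>\max_yf_y$, and chooses for every $y$ a feasible point $x_y$ of (3) with $\overline q(x_y)<\beta$. Rohn's theorem and convexity give a feasible point of the given scenario with objective value below $\beta$. Finally one lets $\beta$ decrease to $\max_yf_y$.

That route leaves the main work to Rohn's theorem, which is proved by a theorem of the alternative or by recursively combining the $2^k$ points. The passage from (6) to (7) is this recursion in contrapositive form, and we claim no novelty for the underlying geometric fact. The gain comes from placing $\overline q(x)<\alpha$ among the constraints and preserving unsolvability. One then follows a single system through $k$ steps, with no family of points, no convex hull and no limit.

Restricted interval systems such as (6) are the subject of [6]. Our account of [5, 6] rests on summaries of those papers, so the comparison above does not cover the details of their proofs.

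The proof in Section 3 does not depend on the quadratic or polyhedral structure. It also gives the next statement, in whose setting both strong duality and attainment can fail.

**Proposition 4.1.** *Let $X$ be a convex subset of $\{x\in\mathbb R^n\mid x\ge0\}$, and let $g:X\to\mathbb R$ be quasiconvex. Then*

$$\sup_{B\in\mathbf B,\ d\in\mathbf d}\ \inf\{g(x)\mid x\in X,\ Bx=d\}=\max_{y\in\{\pm1\}^k}\ \inf\{g(x)\mid x\in X,\ B_{ye}x=d_y\}.$$

**Proof:** The set $\{x\in X\mid g(x)<\alpha\}$ is convex for every $\alpha\in[-\infty,\infty]$. Repeat part (i) of the proof of Theorem 3.1 with $g$ in place of $q$ and $\overline q$, and with $x\in X$ in place of the constraints $\overline Ax\le\underline b$, $x\ge0$. $\square$

## 5 Illustrative examples and remarks

**Example 1** For the program studied in [3] and in [4, Example 1],

$$\overline q(x)=3x_1^2+2x_2^2-2x_1x_2-3x_1+2x_2.$$

The system $\overline Ax\le\underline b$ reads $2x_1+x_2\le2$, $3x_1-0.5x_2\le3$, and the only equation is

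$$[4,5]x_1+[-8,-7]x_2=[1,1.5].$$

For $y=-1$ the equation becomes $5x_1-7x_2=1$. On this line $\overline q=(127x_2^2-23x_2-12)/25$, which is smallest at the feasible point $(83/254,\,23/254)$. So $f_{-1}=-265/508>-3/4$.

Now take any scenario with $\alpha>-3/4$. The point $u=(1/2,0)$ has $\overline q(u)=-3/4$, satisfies the inequalities in (6), and has $Bu-d\ge1/2$. Thus (7) is solvable for $y=1$, and the proof must select $y=-1$. It follows that $\overline f=f_{-1}\approx-0.5217$, in agreement with [3, 4].

**Example 2** The signs must be chosen successively. Consider the minimization of $x^2$ over $x\ge0$, with the exact equation $x=1$ imposed twice, so that $\alpha=1$. Either copy can be relaxed to $x\le1$ while the other is kept, and (6) remains unsolvable. Relaxing both in this way admits the solution $x=0$. In the proof, the set $C$ includes the inequalities already chosen. Once the first copy has become $x\le1$, the second is forced to become $x\ge1$.

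**Example 3** The assumption on $\overline Q$ cannot simply be omitted from (5). Consider the minimization of $2x-x^2$ subject to $x=[0,2]$, $x\ge0$. Here $f_1=f_{-1}=0$, whereas the scenario $x=1$ has optimal value $1$. Formula (4), in contrast, was proved without any convexity assumption.

Finally, the simplification concerns the proof and not the cost of the formula. Evaluating (5) directly still means solving $2^k$ convex quadratic programs.
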